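# Tight Sample Complexity of Nonlinear Two-Time-Scale Stochastic Approximation under Markovian Noise over All Nonnegative Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the choice of step sizes can speed up nonlinear two-time-scale stochastic approximation. The setting is that of Doan (2021), with the Lipschitz constants of both operators and of the fast equilibrium map bounded by one. Let $\mu_F,\mu_G\le 1/100$ be the fast and slow monotonicity constants, $\tau$ the mixing time, $\sigma$ the noise level at the solution, and $R$ the initial error. In the worst case over all dimensions, the recursion needs
$$\Theta\Big(\frac{\tau}{\mu_F^2\,\mu_G^4}\Big(\frac{\sigma^2}{\varepsilon^2}+\log\frac R\varepsilon\Big)\Big)$$
samples to reach root mean square error $\varepsilon\le R/8$. The lower bound covers all nonnegative scalar step sizes, including adaptive ones, and every estimator computed from the trajectory. A deterministic nonincreasing schedule attains it.

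We also give one problem with ten variables and bounded additive noise whose mean square error after $k$ steps is asymptotically at least of order $\tau\sigma^2/(\mu_F^2\mu_G^4k)$. This holds for every deterministic nonnegative schedule whose fast steps are eventually at most $1/\mu_F$. The fourth power is caused by the recursion: a multilevel method with the same oracle has $\mu_G^{-2}\log^2(2/\mu_G)$ in place of $\mu_G^{-4}$ in its expected sample count.

## 1 Nonlinear two-time-scale SA and its step sizes

Stochastic approximation (SA) [1] solves equations whose terms can only be sampled. Its two-time-scale form [2] treats a coupled pair
$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0, \tag{1}$$
where $F(x,y)=\mathbb E_\pi[F(x,y;\xi)]$ and $G(x,y)=\mathbb E_\pi[G(x,y;\xi)]$. Given a Markov chain $\{\xi_k\}$ with stationary distribution $\pi$, the recursion is
$$x_{k+1}=x_k-\alpha_kF(x_k,y_k;\xi_k),\qquad y_{k+1}=y_k-\beta_kG(x_k,y_k;\xi_k), \tag{2}$$
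with step sizes $\alpha_k,\beta_k\ge0$.

Under Lipschitz and monotonicity conditions, Doan [3] bounded the mean square error of (2) by $O(\log k/k^{2/3})$, taking $\alpha_k\asymp k^{-2/3}$ and $\beta_k\asymp k^{-1}$. He also singled out the problem of finding the step sizes that give the fastest convergence. We solve its worst-case version up to an absolute constant, when the Lipschitz constants are bounded by one.

### 1.1 Motivating applications

Recursions of the form (2) appear in compositional optimization [4] and gradient temporal difference learning [5]. The slow problem is often weakly stable, for example because a regularizer is small or a discount factor is close to one. The dependence of the error on the slow monotonicity constant $\mu_G$ can then matter as much as its dependence on $k$.

Several remedies keep the form (2). One can adapt the steps to the data, restart the schedule, or run inner loops by setting some steps to zero. One can also average the iterates [6] or extrapolate them. Our lower bound covers all of these. Its examples are constructed for the purpose, so it limits what the general assumptions can guarantee, rather than the performance on a particular application.

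### 1.2 Main contributions

Put $K=\tau/(\mu_F^2\mu_G^4)$. For $\mu_F,\mu_G\le1/100$ and $\varepsilon\le R/8$, we show that the sample complexity of (2) has order $K(\sigma^2/\varepsilon^2+\log(R/\varepsilon))$ (Theorems 1 and 2). The lower bound on the iterates holds path by path, so it survives even if the steps are chosen with knowledge of the operators and of all future samples.

That bound uses a dimension that grows with the horizon. Theorem 3 obtains the asymptotic error $K\sigma^2/k$ on one problem of fixed dimension, for deterministic steps with $\alpha_k\le1/\mu_F$ eventually. Theorem 4 shows that a different algorithm saves almost a factor $\mu_G^{-2}$.

The examples work as follows. When the slow error is $\rho$, it can decrease only while the fast iterate tracks its target to within order $\mu_G\rho$. This accuracy requires averaging over order $\tau(\sigma+\rho)^2/(\mu_F\mu_G\rho)^2$ samples. During that time the slow iterate can move only a distance of order $\mu_G\rho$ without losing the accuracy. Its motion is almost a rotation about the solution, so only a fraction $\mu_G$ of the distance is progress. Halving $\rho$ therefore takes order $\mu_G^{-2}$ averaging periods.

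### 1.3 Related works

For linear operators, the slow iterate converges at rate $1/k$ with a known asymptotic covariance [7, 8]. In our normalization, and with $\beta_k\sim1/(\mu_Gk)$, that covariance corresponds to an error $O(\tau\sigma^2/(\mu_F^2\mu_G^2k))$.

For nonlinear operators and Markovian noise, Chandak, Haque and Bambos [9] obtain $O(k^{-2/3})$ for contractions in arbitrary norms, and $O(1/k)$ when the slow update has no noise. With martingale noise, the rate $1/k$ is known under extra smoothness [10], under local linearity [11], and for a modified recursion [12]. Chandak [13] proved it for (2) with Lipschitz contractive maps and martingale noise. Thus the exponent in Theorem 2 is expected. The purpose of that theorem is to match our lower bound in every parameter of the class, under Markovian noise.

The closest lower bounds show that a nonlinearity can transfer fast fluctuations to the slow iterate. Han, Li and Zhang [11] and Sarkar and Aggarwal [14] prove this for polynomial steps, and Lamouri, Baudry and Gast [15] prove an $\Omega(\alpha)$ error for constant steps. These results concern prescribed families of steps and do not determine the dependence on $\mu_F,\mu_G,\tau$ after tuning. For nonexpansive problems, [16] uses a noiseless rotation to bound the residual under a fixed slow schedule. We know of no earlier tight bound for (2) over all nonnegative step-size rules.

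Several of our tools are borrowed. Rotations are classical hard examples for explicit methods, orthogonal directions are standard in lower bounds [17], and slowly changing samples are used to exhibit a mixing-time factor in [18]. Our upper bound combines the residuals and Lyapunov function of [3], a variant of the auxiliary iterate of [13], and epochs as in [19]. Theorem 4 applies multilevel Monte Carlo [20] in the manner of [21, 22].

## 2 Main Results

We first specify the problem class and the admissible methods. We then construct the examples, state the main lemmas, and deduce the theorems. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Main Assumptions

Norms of $x$ and $y$ are Euclidean. For $z=(x,y)$ we write $\|z\|=\|x\|+\|y\|$. Fix $\mu_F,\mu_G\in(0,1]$, $\sigma\ge0$, $R>0$ and an integer $\tau\ge1$. Let $z^\star$ solve (1).

**Assumption 1.** For every $\xi$, the maps $F(\cdot\,;\xi)$ and $G(\cdot\,;\xi)$ are $1$-Lipschitz in $z$.

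**Assumption 2.** For all $x,x',y$,
$$\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F\|x-x'\|^2 .$$
The root $H(y)$ of $F(\cdot,y)$ is a $1$-Lipschitz function of $y$.

**Assumption 3.** For all $y$, we have $\langle y-y^\star,G(H(y),y)\rangle\ge\mu_G\|y-y^\star\|^2$.

**Assumption 4.** For every $\xi$, both $\|F(z^\star;\xi)\|$ and $\|G(z^\star;\xi)\|$ are at most $\sigma$. The transition kernel $P$ of the chain satisfies
$$\delta(\tau)\le\tfrac14,\qquad\text{where }\ \delta(t)=\sup_\xi\|P^t(\xi,\cdot)-\pi\|_{TV}.$$

Let $\mathcal P$ consist of all such problems, in all finite dimensions, with any law of $\xi_0$ and a given initial point satisfying $\|z_0-z^\star\|\le R$.

**Remark 1.** These are the conditions of [3] with $L_F=L_G=L_H=1$. The first two normalizations only rescale the steps. The third is a restriction, and we do not determine the dependence on a large $L_H$.

The paper [3] also asks for a compact state space and for a conditional bias that decays geometrically, uniformly in $z$. Our upper bounds need neither property, and our examples have both. To give $x$ and $y$ equal dimensions, as in [3], add coordinates to $y$ that start at zero and on which $G$ is multiplication by $\mu_G$.

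A *two-time-scale method* runs (2). At step $k$ it sees $\xi_k$, $F(z_k;\xi_k)$ and $G(z_k;\xi_k)$. It then chooses $\alpha_k,\beta_k\ge0$ using everything seen so far, the class parameters, and independent randomness. After $N$ steps it returns any measurable function $\hat y$ of this information. Define
$$N^\star(\varepsilon)=\min\Big\{N:\ \text{some such method has }\sup_{\mathcal P}\mathbb E\|\hat y-y^\star\|^2\le\varepsilon^2\Big\},\qquad K=\frac{\tau}{\mu_F^2\mu_G^4}.$$

### 2.2 Preliminaries

The proofs of the lemmas below are in Section 3. In the examples and in Lemmas 1–4, we assume $\mu_F,\mu_G\le1/100$.

Identify $\mathbb R^2$ with $\mathbb C$. For real or complex $v$ and $r\ge0$, let $T_r(v)=(1-r/|v|)_+v$, with $T_r(0)=0$. This soft threshold is $1$-Lipschitz in $v$ and in $r$.

The fast variable is $x=(p,q)\in\mathbb C\times\mathbb R^D$, and the slow variable has a component $Y\in\mathbb C$. Put
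$$H(y)=(Y,0),\qquad u=\|x-H(y)\|,\qquad \Gamma(u,Y)=-\frac{\mathrm i}8\,T_{2u}(Y)+2\mu_G\,T_{u/(8\mu_G)}(Y). \tag{3}$$
The first term of $\Gamma$ rotates $Y$. The second contracts it, but only when $u$ is small.

**Problems $A_\pm$.** Fix $0<\varepsilon\le R/8$, a horizon $N$, and $D\ge(N+\tau)^2$. Let $f_j$, $j>-\tau$, be independent and uniform on the $2D$ signed coordinate vectors of $\mathbb R^D$. The chain is the shift register $\xi_k=(f_k,\dots,f_{k-\tau+1})$. Set
$$w_k=w(\xi_k)=\frac{f_k+\dots+f_{k-\tau+1}}{\max\{\sqrt\tau,\ \|f_k+\dots+f_{k-\tau+1}\|\}}.$$
For $y=(Y,s)\in\mathbb C\times\mathbb R$ and $s^\star=\pm2\varepsilon$, define
$$\begin{aligned}F(x,y;\xi)&=\mu_F\,(x-H(y))-\Big(\sigma+\frac{\|x\|+|Y|}2\Big)\,(0,w(\xi)),\\ G(x,y;\xi)&=\big(\Gamma(u,Y),\ 2\mu_G\,T_{|Y|}(s-s^\star)\big).\end{aligned} \tag{4}$$
The solution is $x^\star=0$, $y^\star=(0,s^\star)$. The initial point is $x_0=0$, $y_0=(R/2,0)$.

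Let $\mathcal E$ be the event that $f_{1-\tau},\dots,f_N$ are orthonormal. A union bound gives
$$\mathbb P(\mathcal E)\ge1-\frac{(N+\tau)^2}{2D}\ge\frac12.$$

**Problem $B$.** Take $\sigma>0$, $D=6$ and $y=Y$. The chain lives on the cube $[-6^{-1/2},6^{-1/2}]^6$. At each time it is redrawn uniformly with probability $\min\{1,2/\tau\}$, and otherwise it stays where it is. Define
$$F(x,y;\xi)=\mu_F\,(x-H(y))-\sigma\,(0,\xi),\qquad G(x,y;\xi)=\Gamma(u,Y), \tag{5}$$
with $x_0=0$ and $y_0=R$. The solution is zero. Here the mean fast operator, the map $H$, and the reduced operator $G(H(y),y)$ are all linear.

**Lemma 1.** Problems $A_+$, $A_-$ and $B$ belong to $\mathcal P$.

Write $a_k=\mu_F\alpha_k$. In all three problems,
$$p_{k+1}=(1-a_k)p_k+a_kY_k,\qquad Y_{k+1}=Y_k-\beta_k\Gamma(u_k,Y_k). \tag{6}$$
Call an index $k$ *accurate* if $u_k<8\mu_G|Y_k|$. Call an interval of indices *calm* if any two accurate indices $t_1<t_2$ in it satisfy
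$$a_j\le1\ \text{ for }t_1\le j<t_2,\qquad \prod_{j=t_1}^{t_2-1}(1-a_j)\ge\frac{15}{16}. \tag{7}$$
The next lemma is deterministic. It says that many calm intervals are needed to halve $|Y|$.

**Lemma 2.** In each of the three problems, and for any nonnegative steps, $Y_k\ne0$ for all $k$. Suppose that $|Y_{t'}|\ge2\rho$ and $|Y_{t''}|<\rho$, where $t'<t''$. Then there is an interval $I\subset(t',t'')$ with the following properties.

1. We have $\rho\le|Y_k|<2\rho$ for $k\in I$.
2. In any partition of $I$ into calm intervals, at least $1+1/(2000\mu_G^2)$ pieces contain an accurate index.

The noise enters through the next two lemmas.

**Lemma 3.** Consider $A_\pm$ on the event $\mathcal E$, with any nonnegative steps. For $\rho>0$, put
$$M(\rho)=\Big(\frac{\sigma+\rho/2}{512\,\mu_F\mu_G\,\rho}\Big)^2,\qquad m(\rho)=\Big\lfloor\frac{\tau M(\rho)}2\Big\rfloor .$$
Every interval in $[0,N]$ that has at most $m(\rho)$ indices, and on which $\rho\le|Y_k|\le2\rho$, is calm.

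Note that $M(\rho)>95$. Hence $m(\rho)\ge\tau M(\rho)/3$ and $m(\rho)+\tau\le\tau M(\rho)$.

**Lemma 4.** Consider $B$ with deterministic nonnegative steps such that $a_k\le1$ for $k\ge k_1$. Let $\nu_0$ be the first time at or after $k_1$ when the chain is redrawn, and define
$$\nu_{i+1}=\inf\Big\{t:\ \sum_{j=\nu_i}^{t-1}a_j>\frac1{16}\Big\}.$$
Call $[\nu_i,\nu_{i+1})$ *segment $i$*. For $r>0$, let $X_k(r)$ count the segments $i\ge1$ that contain an index $t\le k$ with $\|q_t\|\le r\sigma/\mu_F$. Then
$$\mathbb E X_k(r)\le Ck\,(r^4+r^2/\tau).$$

The upper bounds are built from epochs. In the last two lemmas, the problem is any one satisfying Assumptions 1–4. The epoch starts from a square-integrable point $z_0$ determined by the past, and $Z_k=\mathbb E\|z_k-z^\star\|^2$.

**Lemma 5.** There are absolute constants $\theta_0\in(0,1]$ and $C_0$ with the following property. For $0<\theta\le\theta_0$, run (2) for $n$ steps with constant step sizes, where
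$$\alpha=\frac{\theta^2\mu_F\mu_G^2}{\tau},\qquad\beta=\frac{\mu_F\mu_G}{36}\,\alpha,\qquad n=\Big\lceil\frac{10}{\mu_G\beta}\Big\rceil\le\frac{400K}{\theta^2}. \tag{8}$$
Then
$$\max_{k\le n}Z_k\le13Z_0+C_0\theta^2\sigma^2,\qquad Z_n\le\tfrac14Z_0+C_0\theta^2\sigma^2 .$$

**Lemma 6.** There are absolute constants $\theta_0'\in(0,1]$ and $C_0'$ with the following property. For $0<\theta\le\theta_0'$, there is a randomized procedure that queries one point per sample and returns $z'$ with
$$\mathbb E\|z'-z^\star\|^2\le\tfrac14Z_0+C_0'\theta^2\sigma^2 .$$
Its expected number of samples is at most $C\tau\log^2(2/\mu_G)/(\mu_F\mu_G\theta)^2$.

### 2.3 Sample Complexity

**Theorem 1.** There is an absolute constant $c_1>0$ with the following property. Let $\mu_F,\mu_G\le1/100$ and $0<\varepsilon\le R/8$, and put
$$N=\Big\lfloor c_1K\Big(\frac{\sigma^2}{\varepsilon^2}+\log\frac R\varepsilon\Big)\Big\rfloor .$$

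(a) Consider $A_\pm$ on the event $\mathcal E$. For every sequence of nonnegative steps, $y_0,\dots,y_N$ lie in the hyperplane $\{s=0\}$, whose distance from $y^\star$ is $2\varepsilon$.

(b) $N^\star(\varepsilon)>N$.

*Proof.* Work on $\mathcal E$. We claim that $|Y_t|\ge2\varepsilon$ for all $t\le N$. Suppose that this fails at some $t$. Put
$$\rho_i=2^{i+1}\varepsilon\qquad\text{for }0\le i<\lfloor\log_2(R/(4\varepsilon))\rfloor .$$
There are at least $\frac14\log_2(R/\varepsilon)$ such levels, and each satisfies $|Y_0|\ge2\rho_i$ and $|Y_t|<\rho_i$. Lemma 2 gives intervals $I_i\subset(0,t)$. They are disjoint, because $|Y_k|\in[\rho_i,2\rho_i)$ on $I_i$.

Cut $I_i$ into pieces of $m(\rho_i)$ indices, the last possibly shorter. By Lemma 3 every piece is calm, so Lemma 2 gives
$$|I_i|\ge\frac{m(\rho_i)}{2000\mu_G^2}\ge cK\Big(\frac{\sigma^2}{\rho_i^2}+1\Big).$$
Summing over $i$ yields $N\ge cK(\sigma^2/\varepsilon^2+\log(R/\varepsilon))$. This is false when $c_1$ is small enough, which proves the claim.

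If $s=0$ and $|Y|\ge2\varepsilon$, the last component of $G$ in (4) vanishes. Therefore $s_k=0$ for $k\le N$, which is (a).

For (b), run any method for at most $N$ steps on $A_+$ and $A_-$, with the same samples and the same internal randomness. Only the last component of $G$ depends on the sign. On $\mathcal E$ this component is zero in both runs, so the observations and the outputs coincide. The two solutions are $4\varepsilon$ apart. Hence the average of the two mean square errors is at least $4\varepsilon^2\,\mathbb P(\mathcal E)>\varepsilon^2$. ∎

**Theorem 2.** Let $\mu_F,\mu_G\in(0,1]$. There are deterministic nonincreasing steps with $\beta_k=\mu_F\mu_G\alpha_k/36$, depending only on $\mu_F,\mu_G,\tau$ and $\sigma/R$, such that every problem in $\mathcal P$ satisfies
$$\mathbb E\|z_k-z^\star\|^2\le CR^2e^{-ck/K}+\frac{CK\sigma^2}{k}\qquad(k\ge1). \tag{9}$$
Consequently, under the conditions of Theorem 1,
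$$N^\star(\varepsilon)\asymp\frac{\tau}{\mu_F^2\mu_G^4}\Big(\frac{\sigma^2}{\varepsilon^2}+\log\frac R\varepsilon\Big).$$

*Proof.* Concatenate the epochs of Lemma 5. In epoch $i=0,1,\dots$, use
$$\theta^2=\min\Big\{\theta_0^2,\ \frac{2^{-i}R^2}{4C_0\sigma^2}\Big\}, \tag{10}$$
where the second entry is infinite if $\sigma=0$. By induction, the mean square error is at most $2^{-i}R^2$ at the start of epoch $i$. It is at most $14\cdot2^{-i}R^2$ throughout that epoch.

By (8), epoch $i$ ends by time $CK(i+1+2^i\sigma^2/R^2)$. If $k$ lies in epoch $i$, then either $i+1\ge k/(2CK)$ or $2^{-i}R^2\le2CK\sigma^2/k$. Each alternative gives (9). The last statement follows from (9) and Theorem 1. ∎

The second term of (9) is already necessary on a single small problem.

**Theorem 3.** Let $\mu_F,\mu_G\le1/100$ and $\sigma>0$. Consider Problem $B$ with any deterministic nonnegative steps such that $\alpha_k\le1/\mu_F$ for all large $k$. Then
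$$\liminf_{k\to\infty}\ k\,\mathbb E\|y_k-y^\star\|^2\ \ge\ c\,\frac{\tau\sigma^2}{\mu_F^2\mu_G^4}.$$

*Proof.* For an absolute constant $c_2>0$ to be chosen, put
$$\rho^2=\frac{c_2K\sigma^2}k,\qquad r=\frac{16\mu_F\mu_G\rho}\sigma,\qquad\text{so that}\quad r^2=\frac{256\,c_2\tau}{\mu_G^2k}.$$
We use the notation of Lemma 4. The time $\nu_0$ is almost surely finite, and $Y_{\nu_0}\ne0$. Thus the event $\{\nu_0<k,\ |Y_{\nu_0}|\ge2\rho\}$ has probability tending to one.

Suppose that this event occurs and that $|Y_k|<\rho$. Take the interval $I\subset(\nu_0,k)$ from Lemma 2 and partition it by the segments. The pieces are calm, since $\sum a_j\le1/16$ implies $\prod(1-a_j)\ge15/16$.

An accurate index $t\in I$ has $\|q_t\|\le u_t<16\mu_G\rho=r\sigma/\mu_F$. Lemma 2 therefore forces $X_k(r)\ge1/(2000\mu_G^2)$. By Markov's inequality and Lemma 4,
$$\mathbb P(|Y_k|<\rho)\le C\mu_G^2k\,(r^4+r^2/\tau)+o(1)\le Cc_2+o(1).$$
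Choose $c_2$ so that $Cc_2\le1/2$. ∎

Finally, the lower bound does not extend to all algorithms.

**Theorem 4.** Let $\mu_F,\mu_G\in(0,1]$ and $0<\varepsilon\le R/8$. There is a randomized algorithm that queries one point per sample and has mean square error at most $\varepsilon^2$ on every problem in $\mathcal P$. Its expected number of samples is at most
$$C\,\frac{\tau\log^2(2/\mu_G)}{\mu_F^2\mu_G^2}\Big(\frac{\sigma^2}{\varepsilon^2}+\log\frac R\varepsilon\Big).$$

*Proof.* Apply Lemma 6 for $\lceil2\log_2(R/\varepsilon)\rceil$ epochs, choosing $\theta$ by (10) with $\theta_0',C_0'$ in place of $\theta_0,C_0$. Each epoch halves the bound on the mean square error. The values of $\theta^{-2}$ sum to at most $C(\sigma^2/\varepsilon^2+\log(R/\varepsilon))$. ∎

**Remark 2.** The lower bounds concern (2) as written. We make no claim about negative or matrix-valued steps, projections, or recursions with additional state such as [12].

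## 3 Proof of Main Lemmas

### 3.1 Proof of Lemma 1

The vectors $w(\xi)$ in (4) and $\xi$ in (5) have norm at most one. By symmetry they have mean zero under $\pi$. Hence $F(x,y)=\mu_F(x-H(y))$, which gives Assumption 2. At the solution, the sampled $F$ has norm at most $\sigma$ and $G$ vanishes.

Each sampled $F$ is $(\mu_F+\frac12)$-Lipschitz. The function $u$ is $1$-Lipschitz in $z$, and
$$|\Gamma(u,Y)-\Gamma(u',Y')|\le\tfrac12|u-u'|+(\tfrac18+2\mu_G)|Y-Y'|.$$
The last component of $G$ in (4) is $4\mu_G$-Lipschitz. Since $\frac58+6\mu_G<1$, Assumption 1 holds.

At $x=H(y)$ we have $\Gamma=(2\mu_G-\mathrm i/8)Y$. This gives Assumption 3 for $B$. For $A_\pm$, put $b=|s-s^\star|$. Then
$$\langle y-y^\star,G(H(y),y)\rangle=2\mu_G\big(|Y|^2+b\,(b-|Y|)_+\big)\ge2\mu_G\big(|Y|^2+b^2-b|Y|\big)\ge\mu_G\big(|Y|^2+b^2\big).$$

The shift register has $\delta(\tau)=0$, and the chain of $B$ has $\delta(\tau)\le e^{-2}$. The initial errors are at most $R$. ∎

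### 3.2 Proof of Lemma 2

*One step.* If $Y_k\ne0$, then (3) and (6) give $Y_{k+1}=(1-\beta_k\lambda_k+\mathrm i\beta_k\omega_k)Y_k$, where
$$\omega_k=\frac18\Big(1-\frac{2u_k}{|Y_k|}\Big)_+,\qquad\lambda_k=2\mu_G\Big(1-\frac{u_k}{8\mu_G|Y_k|}\Big)_+ .$$
If $u_k\ge|Y_k|/2$, then $Y$ does not move. If $k$ is not accurate, then $\lambda_k=0$ and $|Y_{k+1}|\ge|Y_k|$. If $k$ is accurate, then $\omega_k\ge1/10$, so $\lambda_k/\omega_k\le20\mu_G$. In every case $Y_{k+1}\ne0$, and the step turns $Y$ counterclockwise by an angle $\phi_k\in[0,\pi)$.

For $\omega>0$ and $\beta\ge0$, we have
$$\frac{d}{d\beta}\log(1-\beta\lambda+\mathrm i\beta\omega)=\frac{-\lambda+\beta(\lambda^2+\omega^2)+\mathrm i\omega}{|1-\beta\lambda+\mathrm i\beta\omega|^2},\qquad|1-\beta\lambda+\mathrm i\beta\omega|^2\ge\frac{\omega^2}{\omega^2+\lambda^2}.$$
The real part of the derivative is at least $-\lambda/\omega$ times its imaginary part. Integrating this inequality, and using the bound on the modulus, we obtain for every step
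$$\log\frac{|Y_k|}{|Y_{k+1}|}\le\min\{20\mu_G\phi_k,\ 200\mu_G^2\}. \tag{11}$$

*One calm interval.* Let $J$ be calm, with $\rho\le|Y_k|\le2\rho$ on $J$. We show that the steps with indices in $J$ reduce $\log|Y|$ by at most $1000\mu_G^2$.

If $J$ has no accurate index, they do not reduce it at all. Otherwise let $t_1\le t_2$ be its first and last accurate indices, and rotate the plane so that $Y_{t_1}>0$. By (6) and (7), for $t_1\le t\le t_2$,
$$p_t=\Pi\,p_{t_1}+\sum_{j=t_1}^{t-1}b_jY_j,\qquad\Pi\ge\frac{15}{16},\quad b_j\ge0,\quad\Pi+\sum_jb_j=1, \tag{12}$$
with coefficients that depend on $t$. Thus
$$|p_t-Y_{t_1}|\le16\mu_G\rho+\frac{4\rho}{16}<\frac{|Y_{t_1}|}2 .$$
Every such $p_t$ therefore makes an angle less than $\pi/6$ with the positive axis.

Put $\Phi_t=\sum_{j=t_1}^{t-1}\phi_j$. We claim that $\Phi_{t_2}\le\pi/3$. If not, take the first $t$ with $\Phi_t>\pi/3$. Then $\Phi_t<4\pi/3$, so $Y_t$ makes an angle greater than $\pi/6$ with each of $p_t,\dots,p_{t_2}$. Its distance from each of them is at least $|Y_t|/2$. Hence $Y$ stays at $Y_t$ through time $t_2$, and $t_2$ is not accurate. This contradiction proves the claim.

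Write $\Phi=\Phi_{t_2}$. Multiply (12) at $t=t_2$ by $e^{-\mathrm i\Phi}$ and take imaginary parts. Each $Y_j$ contributes a nonpositive amount, and $e^{-\mathrm i\Phi}Y_{t_2}$ is real. Therefore
$$-u_{t_2}\le\Pi\,\big(u_{t_1}-|Y_{t_1}|\sin\Phi\big).$$
It follows that $\sin\Phi\le8\mu_G+\frac{16}{15}\cdot16\mu_G$, and so $\Phi\le\frac\pi2\sin\Phi\le40\mu_G$.

By (11), the steps $t_1,\dots,t_2-1$ reduce $\log|Y|$ by at most $800\mu_G^2$. Step $t_2$ reduces it by at most $200\mu_G^2$. The other steps of $J$ do not reduce it.

*The crossing.* Let $t^+$ be the first index after $t'$ with $|Y|<\rho$. Let $t^-$ be the last index before $t^+$ with $|Y|\ge2\rho$. The interval $I=(t^-,t^+)$ has property 1.

Suppose that $n$ pieces of a partition of $I$ into calm intervals contain an accurate index. Counting step $t^-$ separately gives
$$\log2\le200\mu_G^2+1000\mu_G^2\,n .$$
Since $\mu_G\le1/100$, this implies $n\ge1+1/(2000\mu_G^2)$. ∎

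### 3.3 Proof of Lemma 3

Write $M=M(\rho)$ and $m=m(\rho)$. On $\mathcal E$, the vectors $w_0,\dots,w_N$ have norm one and nonnegative coordinates in the orthonormal system $\{f_j\}$.

Let $J$ be an interval of at most $m$ indices. The vectors $w_j$, $j\in J$, involve at most $m+\tau\le\tau M$ members of that system. The normalized sum of these members has inner product at least $M^{-1/2}$ with each $w_j$, $j\in J$, and a nonnegative inner product with every other $w_j$. For any $\gamma_j\ge0$, we thus have
$$\Big\|\sum_j\gamma_jw_j\Big\|\ge\max\Big\{\max_j\gamma_j,\ M^{-1/2}\sum_{j\in J}\gamma_j\Big\}. \tag{13}$$

Let $t_1<t_2$ be accurate indices in the given interval. Put
$$\Lambda_j=\sigma+\frac{\|x_j\|+|Y_j|}2,\qquad\Pi_j=\prod_{l=j}^{t_2-1}(1-a_l),\qquad\gamma_j=\alpha_j\Lambda_j\Pi_{j+1}.$$
Let $t_0$ be the last index before $t_2$ with $a_{t_0}>1$. If there is none, put $t_0=0$. Then $\gamma_j\ge0$ for $t_0\le j<t_2$. Since $q_{j+1}=(1-a_j)q_j+\alpha_j\Lambda_jw_j$,
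$$q_{t_2}=\Pi_{t_0}q_{t_0}+\sum_{j=t_0}^{t_2-1}\gamma_jw_j .$$

If $t_0=0$, the first term is zero. Otherwise $|1-a_{t_0}|\le a_{t_0}$ and $\|q_{t_0}\|\le2\Lambda_{t_0}$, so the first term has norm at most $2\mu_F\gamma_{t_0}$. By (13), this is at most half the norm of the sum.

Set $t_*=\max\{t_0,t_1\}$. For $t_*\le j<t_2$ we have $\Lambda_j\ge\sigma+\rho/2$ and $a_j\Pi_{j+1}=\Pi_{j+1}-\Pi_j$. Applying (13) with $J=[t_*,t_2)$ gives
$$16\mu_G\rho>u_{t_2}\ge\|q_{t_2}\|\ge\frac{\sigma+\rho/2}{2\mu_F\sqrt M}\,(1-\Pi_{t_*})=256\,\mu_G\rho\,(1-\Pi_{t_*}).$$
Thus $\Pi_{t_*}>15/16$.

If some $a_j$ with $t_1\le j<t_2$ exceeded one, we would have $t_*=t_0$ and $\Pi_{t_*}\le0$. So none does, $t_*=t_1$, and (7) holds. ∎

### 3.4 Proof of Lemma 4

Put $v_t=\mu_Fq_t/\sigma$, so that $v_{t+1}=(1-a_t)v_t+a_t\xi_t$. Condition on all the redrawing times and on the samples before $\nu_0$. The redrawing times divide $[\nu_0,\infty)$ into *runs*. The chain is constant on each run, and its values on different runs are independent and uniform on the cube. Define
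$$Q(t,t')=\sum_{\text{runs }J}\Big(\sum_{j\in J\cap[t,t')}a_j\Big)^2 .$$
This quantity increases with the interval and is superadditive over adjacent intervals.

*One index.* Fix a segment $i\ge1$, truncated at $k$, and let $\ell_i$ be the number of runs that meet segment $i-1$. For $t$ in segment $i$, the sample $\xi_j$ enters $v_t$ with weight $a_j\prod_{j<l<t}(1-a_l)$. These weights are nonnegative for $j\ge\nu_0$.

For $j\in[\nu_i,t)$, the weight is at least $\frac{15}{16}a_j$. The weights in segment $i-1$ sum to at least $\frac{15}{16}(1-e^{-1/16})\ge\frac1{20}$. After grouping the weights by runs, Cauchy–Schwarz shows that the sum of their squares is at least $c\,(\ell_i^{-1}+Q(\nu_i,t))$.

The six coordinates of $v_t$ are independent and have log-concave densities. A log-concave density on the line is bounded by the reciprocal of its standard deviation [23, Lemma 5.5]. Therefore
$$\mathbb P(\|v_t\|\le4r)\le C\Big(\frac{r^2}{\ell_i^{-1}+Q(\nu_i,t)}\Big)^3. \tag{14}$$

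*One segment.* Put $t_0=\nu_i$, and let $t_{h+1}$ be the first $t$ with $Q(t_h,t)>r^2$. Cell $h$ is the part of $[t_h,t_{h+1})$ inside the truncated segment. For a nonempty cell, let $t_h'$ be its last index. Then $Q(t_h,t_h')\le r^2$ and $Q(\nu_i,t_h')\ge hr^2$.

Suppose that $t$ is the first index of this cell with $\|v_t\|\le r$. This event depends only on samples before $t$. The vector $v_{t_h'}$ is a sum of three terms.

- A multiple of $v_t$, which has norm at most $r$.
- The remaining contribution of the run containing $t-1$, which has norm at most $r$.
- The contribution of later runs, which is independent of the event, is centered, and has second moment at most $r^2$.

The third term has norm at most $2r$ with probability at least $3/4$. Summing over $t$ and using (14), we obtain
$$\mathbb P\big(\|v_t\|\le r\text{ for some }t\text{ in cell }h\big)\le\tfrac43\,\mathbb P(\|v_{t_h'}\|\le4r)\le C\Big(\frac1{r^2\ell_i}+h\Big)^{-3}.$$
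Summing over $h\ge0$ shows that segment $i$ is counted in $X_k(r)$ with probability at most
$$\min\{1,\ C(r^2\ell_i)^2\}\le C\big(r^4+r^2(\ell_i-1)\big).$$

At most $k$ segments with $i\ge1$ begin by time $k$. Over these segments, $\sum_i(\ell_i-1)$ is at most the number of redrawing times up to $k$, whose mean is at most $2k/\tau$. Removing the conditioning completes the proof. ∎

### 3.5 Proof of Lemma 5

Translate so that $z^\star=0$. Put
$$\psi(z,\xi)=F(z;\xi)-F(z),\qquad\zeta(z,\xi)=G(z;\xi)-G(z).$$
Both are $2$-Lipschitz in $z$ and bounded by $2(\sigma+\|z\|)$. Let
$$S^2=\max_{k\le n}\mathbb E(\sigma+\|z_k\|)^2,$$
which is finite by Assumptions 1 and 4. Submultiplicativity of the Dobrushin coefficient gives $\delta(t)\le2^{-\lfloor t/\tau\rfloor}$, so $\sum_{t\ge0}\delta(t)\le2\tau$.

Let $\mathcal F_j$ be the history up to and including $\xi_j$. We use the following bias estimate, which is proved in the appendix.

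**Lemma 7.** Let $v_0$ be $\mathcal F_0$-measurable, and let $v_{j+1}$ be $\mathcal F_j$-measurable for $j<n$. Suppose that $\|v_j\|_{L^2}\le W$ and $\|v_{j+1}-v_j\|_{L^2}\le\Delta$ throughout the epoch. Then, for $k\le n$,
$$\big|\mathbb E\langle v_k,\psi(z_k,\xi_k)\rangle\big|\le8\tau S(\Delta+2\alpha W)+4\delta(k)S\|v_0\|_{L^2}.$$
The same bound holds for $\zeta$.

*The slow noise.* Put $U_k=\beta\sum_{j<k}\zeta(z_j,\xi_j)$ and $\bar U=\max_{k\le n}\|U_k\|_{L^2}$. Expand $\|U_{k+1}\|^2$ and apply Lemma 7 with $\Delta=2\beta S$. Summing over $k$ gives
$$\bar U^2\le36\,n\tau\beta^2S^2+32\,n\tau\alpha\beta\,S\bar U .$$
By (8), $n\tau\beta^2\le\theta^2\mu_F^2\mu_G^2$ and $n\tau\alpha\beta\le11\theta^2\mu_F\mu_G$. Hence
$$\bar U\le C\theta\mu_F\mu_GS,\qquad\frac\alpha{\mu_F}\bar U^2\le C\tau\alpha^2S^2. \tag{15}$$

*The residuals.* Define $\tilde y_k=y_k+U_k$ and $\tilde x_k=x_k-H(\tilde y_k)$. Then
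$$\tilde y_{k+1}=\tilde y_k-\beta G(z_k),\qquad\tilde x_{k+1}=\tilde x_k-\alpha F(x_k,\tilde y_k)-\alpha\psi(z_k,\xi_k)+b_k,$$
where $\|b_k\|\le\alpha\|U_k\|+\beta\|z_k\|$. Moreover,
$$\|\tilde x_{k+1}-\tilde x_k\|_{L^2}\le2\alpha S,\qquad\|\tilde x_k\|_{L^2}\le CS,\qquad\langle\tilde x_k,F(x_k,\tilde y_k)\rangle\ge\mu_F\|\tilde x_k\|^2 .$$

Expand $\|\tilde x_{k+1}\|^2$ around $\tilde x_k$. Apply Lemma 7, the bound (15), and the inequality
$$2\|\tilde x_k\|\|b_k\|\le\mu_F\alpha\|\tilde x_k\|^2+\frac{\|b_k\|^2}{\mu_F\alpha}.$$
Since $2\beta^2/(\mu_F\alpha)=\mu_G\beta/18$, we get
$$\mathbb E\|\tilde x_{k+1}\|^2\le(1-\mu_F\alpha)\,\mathbb E\|\tilde x_k\|^2+\frac{\mu_G\beta}{18}Z_k+C\big(\tau\alpha^2+\alpha\delta(k)\big)S^2. \tag{16}$$

For the slow residual, $\|G(z_k)-G(H(\tilde y_k),\tilde y_k)\|\le\|\tilde x_k\|+\|U_k\|$. We also have $2\beta/\mu_G=\mu_F\alpha/18$ and $\beta\le\mu_G/36$. Assumption 3 and Young's inequality then give
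$$\|\tilde y_{k+1}\|^2\le(1-\mu_G\beta)\|\tilde y_k\|^2+\frac{\mu_F\alpha}{18}\big(\|\tilde x_k\|^2+\|U_k\|^2\big)+\frac{\mu_G\beta}{36}\|z_k\|^2. \tag{17}$$

*The Lyapunov function.* Let $V_k=\mathbb E\|\tilde x_k\|^2+\mathbb E\|\tilde y_k\|^2$. Then $V_0\le2Z_0$. From $\|z_k\|\le\|\tilde x_k\|+2\|\tilde y_k\|+\|U_k\|$, we also have $Z_k\le6(V_k+\bar U^2)$. Add (16) to the expectation of (17), and use (15) and $\frac{17}{18}\mu_F\alpha\ge\mu_G\beta$. This yields
$$V_{k+1}\le\Big(1-\frac{\mu_G\beta}2\Big)V_k+C\big(\tau\alpha^2+\alpha\delta(k)\big)S^2 .$$
Now $\tau\alpha^2/(\mu_G\beta)=36\theta^2$ and $\alpha\sum_k\delta(k)\le2\theta^2$. Iterating gives, for an absolute constant $C_1$,
$$Z_k\le12e^{-\mu_G\beta k/2}Z_0+C_1\theta^2\Big(\sigma^2+\max_{j\le n}Z_j\Big)\qquad(k\le n).$$

Choose $\theta_0\le1$ with $C_1\theta_0^2\le1/200$, and put $C_0=2C_1$. Maximizing over $k$ proves the first assertion. Taking $k=n$ then proves the second, because $12e^{-5}+13/200<1/4$. ∎

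### 3.6 Proof of Lemma 6

We use Theorem 2, whose proof depends only on Lemma 5. Again take $z^\star=0$, and write $g(y)=G(H(y),y)$. Then $\|g(y)\|\le2\|y\|$.

*An estimator of $g(y)$.* Given $(x,y)$, put $\Sigma=\sigma+\|x\|+2\|y\|$. In this step and the next, expectations are conditional on the past.

Hold $y$ fixed and run the fast recursion for $k$ steps from $x$. This is an instance of (2) with fast operator $F(\cdot,y;\xi)$ and a dummy slow variable at zero, whose operator is the identity. Its slow monotonicity constant is one. Its noise level and initial error are at most $\Sigma$. Use the schedule of Theorem 2 for equal noise level and initial error, which does not depend on $\Sigma$. The resulting point $x^{(k)}$ satisfies
$$\mathbb E\|x^{(k)}-H(y)\|^2\le\frac{C\tau\Sigma^2}{\mu_F^2k}. \tag{18}$$

Next, average $G(x^{(k)},y;\xi)$ over $k$ further samples. At a fixed point $z$, and for $j\le l$,
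$$|\mathbb E\langle\zeta(z,\xi_j),\zeta(z,\xi_l)\rangle|\le8\,\delta(l-j)(\sigma+\|z\|)^2 .$$
For $k\ge\tau/\mu_F^2$, the average therefore estimates $g(y)$ with mean square error of the same order as (18). Both bounds hold from any state of the chain.

*The multilevel estimator.* Take $k_0=\lceil C\tau/(\mu_F\theta)^2\rceil$ with $C$ large, and $L=\lceil2\log_2(2/\mu_G)\rceil$. Define $g_0,\dots,g_L$ by running the preceding estimator on consecutive stretches of the chain, with $k=2^lk_0$ for $g_l$. Every run starts from $x$. Then
$$\mathbb E\|g_l-g(y)\|^2\le2^{-l}\theta^2\Sigma^2 .$$

Independently, draw $J=l$ with probability $2^{-l}$ for $1\le l\le L$, and $J=0$ otherwise. Compute only $g_0,\dots,g_J$. Return $\hat g=g_0+2^J(g_J-g_{J-1})$ if $J\ge1$, and $\hat g=g_0$ if $J=0$. The expected cost is at most $CLk_0$. Telescoping gives $\mathbb E\hat g=\mathbb Eg_L$, and we obtain
$$\|\mathbb E\hat g-g(y)\|\le\mu_G\theta\Sigma,\qquad\mathbb E\|\hat g-g(y)\|^2\le14L\theta^2\Sigma^2 .$$

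*The epoch.* Keep the starting point $x=x_0$ fixed, and update $y^+=y-h\hat g$ with $h=\mu_G/(30L)$. Assumption 3 and the last two bounds give
$$\mathbb E\big[\|y^+\|^2\mid\text{past}\big]\le\Big(1-\frac{h\mu_G}2\Big)\|y\|^2+2h\mu_G\theta^2\Sigma^2 .$$
For $\theta\le1/8$, the right side is at most
$$\Big(1-\frac{h\mu_G}4\Big)\|y\|^2+4h\mu_G\theta^2(\sigma+\|x_0\|)^2 .$$
After $\lceil20/(h\mu_G)\rceil$ updates, the resulting point $y'$ satisfies
$$\mathbb E\|y'\|^2\le e^{-5}Z_0+32\theta^2(\sigma^2+Z_0).$$

Finally, let $x'$ be the point $x^{(k_0)}$ computed from $(x_0,y')$. Since $\|z'\|\le\|x'-H(y')\|+2\|y'\|$, the bound (18) gives
$$\mathbb E\|z'\|^2\le8e^{-5}Z_0+C\theta^2(\sigma^2+Z_0).$$
This is the asserted estimate once $\theta_0'$ is small enough. The expected number of samples is at most $CL^2k_0/\mu_G^2$, as required. ∎

## A Proof of Lemma 7

Put $\chi_j(\xi)=\langle v_j,\psi(z_j,\xi)\rangle$. Each of these random functions has mean zero under $\pi$. Write
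$$\chi_k(\xi_k)=\chi_0(\xi_k)+\sum_{j<k}(\chi_{j+1}-\chi_j)(\xi_k).$$
The function $\chi_{j+1}-\chi_j$ is $\mathcal F_j$-measurable. By the Markov property,
$$\big|\mathbb E(\chi_{j+1}-\chi_j)(\xi_k)\big|\le2\delta(k-j)\,\mathbb E\sup_\xi|\chi_{j+1}(\xi)-\chi_j(\xi)| .$$
The supremum is at most
$$2\|v_{j+1}-v_j\|\,(\sigma+\|z_{j+1}\|)+2\|v_j\|\,\|z_{j+1}-z_j\| .$$
Since $\|z_{j+1}-z_j\|\le2\alpha(\sigma+\|z_j\|)$, Cauchy–Schwarz bounds its expectation by $2S(\Delta+2\alpha W)$.

Conditioning on $\mathcal F_0$ in the same way gives $|\mathbb E\chi_0(\xi_k)|\le4\delta(k)S\|v_0\|_{L^2}$. Summing over $j$ and using $\sum_t\delta(t)\le2\tau$ proves the bound for $\psi$. The argument for $\zeta$ is identical. ∎
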